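# The best Gaussian shift approximation of the Wishart experiment and some applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d\times d$ Wishart matrix with $\nu$ degrees of freedom is close in total variation to a symmetric matrix-variate normal as soon as $\nu\gg d^3$. The covariances of this normal depend on the unknown scale matrix, and we determine the cost of removing that dependence. We prove that the Le Cam distance from the Wishart experiment to the class of all Gaussian shift experiments, with an arbitrary mean map into an arbitrary Hilbert space, has exact order $\min\{1,d^2/\sqrt\nu\}$. The threshold is therefore $d^4$. This holds for every parameter set between a Frobenius ball of fixed radius and the whole positive definite cone. The lower bound rests on a dimension-free rigidity theorem for Gaussian shifts. As applications, we bound from below the error of every covariance-stabilizing transformation, and we find the size of the neighborhoods of the identity on which $\nu\gg d^3$ suffices.

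*Keywords:* asymptotic equivalence, Gaussian shift, Le Cam distance, matrix-variate normal, variance stabilization, Wishart distribution.

*MSC 2020:* Primary 62B15; Secondary 62E20, 62H10, 60B20.

## 1. Introduction

Fix $d\in\mathbb N$ and put $m=d(d+1)/2$. Let $\mathcal S^d$ be the $m$-dimensional space of real symmetric $d\times d$ matrices, with inner product $\operatorname{tr}(AB)$. Let $\mathcal S^d_{++}$ be its positive definite cone, and let $Z$ be a standard Gaussian vector in $\mathcal S^d$. For real $\nu\ge d$ and $S\in\mathcal S^d_{++}$, the $\mathrm{Wishart}_d(\nu,S)$ law has density proportional to $\det(X)^{(\nu-d-1)/2}e^{-\operatorname{tr}(S^{-1}X)/2}$ on $\mathcal S^d_{++}$. The symmetric matrix-variate normal (SMN) law with the same first two moments is that of

$$\nu S+\sqrt{2\nu}\,S^{1/2}ZS^{1/2}.\tag{1}$$

Ouimet [18] expanded the ratio of the two densities and deduced a total variation bound of order $\sqrt{d^3/\nu}$. The threshold $\nu\asymp d^3$ was identified in [4, 11] and the critical window was described in [19]. A non-asymptotic bound is given in [16] and a Wasserstein bound in [6].

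For statistical purposes, (1) has the drawback that its noise depends on $S$. When $d=1$, the logarithm removes this dependence. When $d\ge2$, the Fisher metric is curved, so no change of coordinates does; see Holland [9] for obstructions of this kind. Curvature alone is no obstruction if extra coordinates are allowed, because the Fisher metric embeds isometrically in Hilbert space. The transformed Wishart matrices of [18, Corollary 1] thus suggest a question: *how large must $\nu$ be before some transformation turns a Wishart matrix into a signal plus white noise, without loss of information?*

To make this precise, let $\mathcal W_\nu(\Theta)$ be the experiment $\{\mathrm{Wishart}_d(\nu,S):S\in\Theta\}$. For $a$ in a separable Hilbert space $\mathcal H$, let $\gamma_a$ be the law of $a$ plus standard white noise. Every map $\mu:\Theta\to\mathcal H$ defines a *Gaussian shift* $\mathcal G(\mu)=\{\gamma_{\mu(S)}:S\in\Theta\}$. The Le Cam distance $\Delta$ between experiments $\{P_S\}$ and $\{Q_S\}$ is the infimum of those $\varepsilon$ for which there are Markov kernels $K,K'$ with $\mathrm{TV}(KP_S,Q_S)\le\varepsilon$ and $\mathrm{TV}(K'Q_S,P_S)\le\varepsilon$ for all $S$. We study

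$$D_\nu(\Theta)=\inf_{\mathcal H,\,\mu}\Delta\big(\mathcal W_\nu(\Theta),\mathcal G(\mu)\big).\tag{2}$$

No regularity is imposed on $\mu$, which may depend on $d$ and $\nu$.

Global approximation by Gaussian shifts was developed by Le Cam [12] under a bound on the metric dimension, and by Nussbaum [17] for density estimation. Optimization over the Gaussian shift was considered by Mammen [14], locally and for one-dimensional exponential families. For covariance models, equivalence theorems are known under Toeplitz structure [7], near a linear space of moderate dimension [5], and for a rank-one spike [2]. These three papers work with specified Gaussian models, as does the non-equivalence result in [3]. We know of no earlier determination of how (2) depends on the dimension.

Section 2 gives the order of (2) for all $d$ and $\nu$, together with the two results behind the lower bound. Section 3 contains the applications and Section 4 the proofs. Auxiliary lemmas are collected in Appendix A.

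**Remark 1 (Notation).** The letters $c,C$ denote positive universal constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $|\cdot|$ for Euclidean, Hilbert and Hilbert–Schmidt norms, so $|A|$ is the Frobenius norm of a matrix. The operator norm is $\|\cdot\|$ and the $L^p$ norm is $\|\cdot\|_p$. The standard normal density in any dimension is $\varphi$, the $\mathcal N_d(0,S)$ density is $\varphi_S$, and $\Phi$ is the standard normal distribution function. Set

$$\kappa=\sqrt{\nu/2},\qquad \omega=\sqrt{d^3/\nu},\qquad \Theta_r=\{S:\|S-I\|\le r\},\qquad H(S_0,S)=S_0^{-1/2}SS_0^{-1/2}-I.$$

We often use $\mathbb E\|Z\|^2\le Cd$ and

$$\mathrm{TV}(\gamma_a,\gamma_b)=2\Phi(|a-b|/2)-1\le|a-b|.\tag{3}$$

Affine isometries need not be onto. For any such map $J$, there are kernels, independent of $a$, that take $\gamma_a$ to $\gamma_{J(a)}$ and back.

## 2. Main result

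**Theorem 1.** *Let $\nu\ge d\ge1$ and $\{S\in\mathcal S^d:|S-I|\le1/2\}\subseteq\Theta\subseteq\mathcal S^d_{++}$. Then*

$$D_\nu(\Theta)\asymp\min\Big\{1,\frac{d^2}{\sqrt\nu}\Big\}.\tag{4}$$

*In particular, $\mathcal W_\nu(\Theta)$ is asymptotically equivalent to some sequence of Gaussian shifts if and only if $d^4/\nu\to0$. If all matrices in $\Theta$ have spectrum in $[e^{-\sqrt\nu},e^{\sqrt\nu}]$, the order (4) is attained by $\mu(S)=2\sqrt{\nu\varphi_S}\in L^2(\mathbb R^d)$.*

The difficulty in the lower bound is that $\mu$ is arbitrary. The next theorem extracts regularity from statistical closeness. In it, $m$ is any positive integer.

**Theorem 2 (Rigidity of Gaussian shifts).** *For every $L\ge1$ there are $\sigma_0,\varepsilon_0,C_L>0$, depending only on $L$, with the following property. Let $m\le N$, let $\mu:\mathbb R^m\to\mathbb R^N$ be $L$-Lipschitz, and put $w(\theta)=1+|\theta|^2/m$. Suppose that $0<\varepsilon\le\varepsilon_0$ and that kernels $K,K'$ satisfy*

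$$\mathrm{TV}(K\gamma_\theta,\gamma_{\mu(\theta)})\le\varepsilon w(\theta),\qquad \mathrm{TV}(K'\gamma_{\mu(\theta)},\gamma_\theta)\le\varepsilon w(\theta),\qquad\theta\in\mathbb R^m.\tag{5}$$

*If $I/2\preceq\Sigma\preceq2I$ and $\theta\sim\mathcal N_m(0,\sigma_0^2\Sigma)$, then some affine isometry $J$ satisfies $\|\mu(\theta)-J(\theta)\|_2\le C_L\varepsilon$.*

The error does not grow with the dimension, although $|\theta|$ is of order $\sqrt m$.

The second ingredient concerns the metric $g_S(X,Y)=\operatorname{tr}(S^{-1}XS^{-1}Y)$, which is $\kappa^{-2}$ times the Fisher information of the Wishart experiment.

**Proposition 1.** *There is a universal $c_1>0$ with the following property. Let $0<r\le1/4$, and let $F:\mathcal S^d\to\mathbb R^N$ be smooth with $|\nabla F^\top\nabla F-g|\le c_1dr^2$ on $\Theta_r$. Then $\sup_{\Theta_r}|\nabla^2F|\ge cd^2$.*

This explains the two exponents. The leading correction in [18, Theorem 1] contains the cubic form $\operatorname{tr}(X^3)$, whose tensor has norm of order $d^{3/2}$. A map that also stabilizes the covariances must have second derivatives of the larger order $d^2$, and Theorem 2 shows that these are statistically visible.

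## 3. Applications

### 3.1. Covariance-stabilizing transformations

**Corollary 1.** *Let $\nu\ge d$, $N\in\mathbb N$ and $W\sim\mathrm{Wishart}_d(\nu,S)$. For every one-to-one Borel map $h:\mathcal S^d_{++}\to\mathbb R^N$, every function $\mu$ and every positive definite $N\times N$ matrix $\Omega$,*

$$\sup_{|S-I|\le1/2}\mathrm{TV}\big(\mathcal L(h(W)),\mathcal N_N(\mu(S),\Omega)\big)\ge c\min\{1,d^2/\sqrt\nu\}.$$

Suppose that $d^3=o(\nu)$ and $\nu=O(d^4)$. Then $W$ is asymptotically normal in total variation, uniformly in $S$. Yet no one-to-one function of $W$ is uniformly asymptotically normal with known covariances.

### 3.2. Shrinking neighborhoods and the logarithmic model

The matrix logarithm stabilizes covariances to first order at the identity; see [1] for a recent discussion in the case of correlation matrices. The next result measures how far this extends, and shows that no other mean map extends further.

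**Theorem 3.** *Let $\nu\ge d^3$ and $0<r\le1/2$. Then*

$$\Delta\big(\mathcal W_\nu(\Theta_r),\mathcal G(\kappa\log)\big)\le C(\omega+dr^2),\tag{6}$$

$$D_\nu(\Theta_r)+\omega\asymp\omega+\min\{1,\,dr^2,\,d^2/\sqrt\nu\}.\tag{7}$$

*Consequently, if $d^3/\nu\to0$, then $D_\nu(\Theta_r)\to0$ if and only if $\min\{dr^2,d^4/\nu\}\to0$.*

Between the two thresholds, the critical radius is therefore $d^{-1/2}$. We do not determine the order of $D_\nu(\Theta_r)$ when $dr^2=O(\omega)$.

## 4. Proofs

### Proof of Theorem 1: lower bound

We first show that, for $\nu\ge d$ and $0<r\le1/2$,

$$D_\nu(\Theta_r)+\omega\ge c\min\{1,\,dr^2,\,d^2/\sqrt\nu\}.\tag{8}$$

Fix $\mu$ and put $\varepsilon=\Delta(\mathcal W_\nu(\Theta_r),\mathcal G(\mu))+\omega$. We may assume that $\varepsilon$ is below a small constant and that $\omega\le dr^2$.

*Step 1: regularization.* By Lemma 1, the Wishart laws at $S,S'\in\Theta_r$ are within $C(\omega+\kappa|S-S'|)$ in total variation. Kernels contract total variation, so (3) gives

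$$|\mu(S)-\mu(S')|\le C(\varepsilon+\kappa|S-S'|)$$

when $\kappa|S-S'|\le c$. Subdividing segments extends this to all pairs.

Hence $\mu$ is $C\kappa$-Lipschitz on a maximal $\varepsilon/\kappa$-separated subset of $\Theta_r$, which is finite. Kirszbraun's theorem extends this restriction to a $C\kappa$-Lipschitz map on $\mathcal S^d$ with finite-dimensional range. The extension is within $C\varepsilon$ of $\mu$ on $\Theta_r$. We may thus assume that $\mu:\mathcal S^d\to\mathbb R^N$ is $C\kappa$-Lipschitz, that $N\ge m$, and that the Le Cam distance on $\Theta_r$ is less than $C\varepsilon$.

*Step 2: rigidity.* For $S_0\in\Theta_{r/2}$, consider the $C$-Lipschitz map

$$\theta\mapsto\mu\big(S_0+\kappa^{-1}S_0^{1/2}\theta S_0^{1/2}\big),\qquad\theta\in\mathcal S^d.$$

If $|\theta|\le\kappa r/3$, the argument of $\mu$ lies in $\Theta_r$. Composing the given kernels with the affine bijection of Lemma 1(b) yields kernels as in (5), with errors at most $C(\varepsilon+\sqrt d\,|\theta|/\kappa)\le C\varepsilon w(\theta)$. If $|\theta|>\kappa r/3$, the same bound is trivial, because

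$$\varepsilon w(\theta)\ge\frac{\omega\nu r^2}{18d^2}=\frac{dr^2}{18\omega}\ge\frac1{18}.$$

The covariance operator of $S_0^{-1/2}ZS_0^{-1/2}$ has spectrum in $[1/2,2]$. Theorem 2 therefore gives a vector $a$ and a linear isometry $O$, both depending on $S_0$, such that

$$\mu(S_0+\sigma_0Z/\kappa)=a+\sigma_0\,O(S_0^{-1/2}ZS_0^{-1/2})+f(Z),\qquad\|f(Z)\|_2\le C\varepsilon.$$

Here $\sigma_0$ is universal.

*Step 3: smoothing.* Put $F(S)=\kappa^{-1}\mathbb E\mu(S+\sigma_0Z/\kappa)$. Differentiating the Gaussian kernel gives

$$\nabla F(S_0)=O(S_0^{-1/2}\,\cdot\,S_0^{-1/2})+\sigma_0^{-1}\mathbb E[f\otimes Z],\qquad\nabla^2F(S_0)=\kappa\sigma_0^{-2}\,\mathbb E[f\otimes(Z\otimes Z-\mathrm{Id})].$$

By Bessel's inequality, both expectations have norm at most $\sqrt2\|f\|_2$. Thus, on $\Theta_{r/2}$,

$$|\nabla F^\top\nabla F-g|\le C\varepsilon,\qquad|\nabla^2F|\le C\sqrt\nu\,\varepsilon.$$

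By Proposition 1, either $\varepsilon\ge cdr^2$ or $\sqrt\nu\,\varepsilon\ge cd^2$. This proves (8).

*Step 4: conclusion.* Let $k=\min\{d,\lfloor\nu^{1/4}\rfloor\}$, so that $k^2/\sqrt\nu\asymp\min\{1,d^2/\sqrt\nu\}$. Restrict the parameter to $S=\operatorname{diag}(S',I_{d-k})$ with $\|S'-I_k\|\le1/(2\sqrt k)$. These matrices belong to $\Theta$. The upper left block of $W$ is then sufficient and has law $\mathrm{Wishart}_k(\nu,S')$. Applying (8) in dimension $k$ gives

$$D_\nu(\Theta)\ge(ck^2-k^{3/2})/\sqrt\nu.$$

This suffices when $k$ exceeds a universal constant. For the remaining $k$, use Lemma 2. $\square$

### Proof of Theorem 1: upper bound

We may assume that $d^2/\sqrt\nu$ is below a small constant.

*Step 1: the root density.* Let $t_1,\dots,t_d$ be the logarithms of the eigenvalues of $S^{-1}S'$. Then $\rho_2(S,S')=(\sum t_i^2)^{1/2}$ is the Riemannian distance of $g$, and $\rho_\infty(S,S')=\max|t_i|$ is the Thompson metric. Both are invariant under congruence. The unit vectors $\psi(S)=\sqrt{\varphi_S}$ satisfy

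$$\langle\psi(S),\psi(S')\rangle=\prod_i\cosh(t_i/2)^{-1/2},\qquad c\min\{1,\rho_2\}\le|\psi(S)-\psi(S')|\le\rho_2.\tag{9}$$

*Step 2: separating distant points.* Since $\psi$ is bounded, it cannot separate the points of the whole cone well enough. We append a slowly varying component, built by the multiscale method used for coarse embeddings [20].

Write $S=Ve^{2u}V^\top$, with $V$ unit lower triangular and $u\in\mathbb R^d$ viewed as a diagonal matrix. For $R\ge1$, let

$$p_R(v)=\prod_{i=1}^dR^{-1/2}\cos\Big(\frac{\pi(v_i-3iR)}{2R}\Big)\mathbf 1\{|v_i-3iR|\le R\}.$$

Let $\Xi_R(S)$ be the unit vector $z\mapsto p_R(z-u)\,\psi(Ve^{2z}V^\top)$ in $L^2(\mathbb R^d;L^2(\mathbb R^d))$.

A smooth curve $S$ has squared $g$-speed $4|\dot u|^2+2|X|^2$, where $X=e^{-u}V^{-1}\dot Ve^u$ is strictly lower triangular. For fixed $z$, the curve $Ve^{2z}V^\top$ has squared speed $2|e^{-v}Xe^v|^2$, where $v=z-u$. On the support of $p_R$ we have $v_i-v_j\ge R$ for $i>j$, so this is at most $2e^{-2R}|X|^2$. Also $\|\dot u\cdot\nabla p_R\|_2=\pi|\dot u|/(2R)$. Hence $\Xi_R$ is $(C/R)$-Lipschitz for $\rho_2$.

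Suppose that $\langle\Xi_R(S),\Xi_R(S')\rangle>1/2$. Then some $z$ in both supports makes the inner product of the two $\psi$-factors exceed $1/2$. By (9), $\rho_\infty(Ve^{2z}V^\top,V'e^{2z}V'^\top)\le5$. Moreover $\rho_\infty(S,Ve^{2z}V^\top)=2\max|v_i|\le8dR$, and likewise for $S'$. It follows that $\rho_\infty(S,S')>21dR$ implies $|\Xi_R(S)-\Xi_R(S')|\ge1$.

With $R_k=2^k\sqrt\nu/d$, define

$$\Xi(S)=\Big(\sqrt{2^k\nu}\,\{\Xi_{R_k}(S)-\Xi_{R_k}(I)\}\Big)_{k\ge0},\qquad\mu(S)=\big(2\sqrt\nu\,\psi(S),\,\Xi(S)\big).$$

The map $\Xi$ is $Cd$-Lipschitz for $\rho_2$, and $|\Xi(S)-\Xi(S')|^2\ge\sqrt\nu\rho_\infty/42$ when $\rho_\infty>21\sqrt\nu$. Together with (9), this gives

$$C\nu\rho_2^2\ \ge\ |\mu(S)-\mu(S')|^2\ \ge\ \begin{cases}c\nu\rho_2^2,&\rho_2\le1,\\ c(\nu+\sqrt\nu\rho_\infty),&\rho_2>1.\end{cases}\tag{10}$$

Under the spectral restriction in the theorem, (10) holds on $\Theta$ without $\Xi$. In that case $\Xi$ can be omitted from the rest of the proof.

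*Step 3: linearization.* Let $H=H(S_0,S)$ with $|H|\le1/2$. Put $S_t=S_0+t(S-S_0)$, $B=S_t^{-1/2}(S-S_0)S_t^{-1/2}$ and $y=S_t^{-1/2}x$. The first two $t$-derivatives of $\log\varphi_{S_t}(x)$ are

$$\ell'=\tfrac12(y^\top By-\operatorname{tr}B),\qquad\ell''=\tfrac12\operatorname{tr}B^2-y^\top B^2y.$$

Hence $|\partial_t\psi(S_t)|^2=|B|^2/8$ and $|\partial_t^2\psi(S_t)|\le C|B|^2\le C|H|^2$. There is therefore an affine isometry $J_{S_0}$, continuous in $S_0$, with

$$|\mu(S)-J_{S_0}(\kappa H)|\le C(\sqrt\nu\,|H|^2+d|H|).$$

By Lemma 3, it remains to find estimators in $\mathcal W_{\nu/2}(\Theta)$ and in $\mathcal G(\mu/\sqrt2)$ such that

$$\sup_{S\in\Theta}\mathbb E\min\{1,\rho_2(\hat S,S)^2\}\le Cd^2/\nu.\tag{11}$$

*Step 4: the estimators.* In the Wishart experiment take $\hat S=2W/\nu$, for which $\mathbb E|H(S,\hat S)|^2=2d(d+1)/\nu$.

In the Gaussian experiment, maximize the likelihood over a maximal $\delta$-separated subset of $(\Theta,\rho_2)$, where $\delta=d/\sqrt\nu$. To count its points near $S$, move $S$ to $I$ by congruence. On the convex set $\{\rho_\infty(I,\cdot)\le j\}$ we have $\rho_2(S',S'')\le e^j|S'-S''|$. Comparing Euclidean volumes gives at most $(Ct/\delta)^m$ points with $\rho_2\le t$, for $\delta\le t\le2$. It also gives at most $(3\sqrt\nu e^{2j})^m$ points with $\rho_\infty\le j$.

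Fix a net point $S^*$ within $\delta$ of $S$. If $|\mu(S')-\mu(S)|\ge2|\mu(S^*)-\mu(S)|$, then $S'$ has likelihood at least that of $S^*$ with probability at most $e^{-c|\mu(S')-\mu(S)|^2}$. Let $C\delta\le t\le1$. By (10), the expected number of such net points with $\rho_2(S,S')>t$ is at most

$$\sum_{j\ge0}(C2^jt/\delta)^me^{-c4^j\nu t^2}+\sum_{j\ge1}(3\sqrt\nu e^{2j})^me^{-c(\nu+\sqrt\nu j)}\le Ce^{-c\nu t^2}.$$

Here we used $m\le\nu\delta^2$ and the smallness of $m/\sqrt\nu$. Thus a maximizer exists almost surely, and integrating the tail bound gives (11). $\square$

### Proof of Theorem 2

Constants in this proof may depend on $L$. Let $k_\theta$ be the density of the absolutely continuous part of $K\gamma_\theta$. Let $M_y$ be the conditional law of $x$ given $y$ under $\gamma_0(dx)K(x,dy)$. Then we may take

$$k_\theta(y)=k_0(y)\int e^{\langle x,\theta\rangle-|\theta|^2/2}M_y(dx),\qquad\int|k_\theta(y)-\varphi(y-\mu(\theta))|\,dy\le2\varepsilon w(\theta).\tag{12}$$

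For $\theta\sim\mathcal N_m(0,\sigma^2\Sigma)$, put

$$a(\sigma)=\varepsilon+\min_J\|\mu(\theta)-J(\theta)\|_2,$$

the minimum being over affine isometries. This function is continuous, and $a(0)=\varepsilon$. We shall prove that, whenever $\sigma$ and $a=a(\sigma)$ are below a small constant,

$$a\le C_2(\varepsilon+a^2+\sigma a).\tag{13}$$

Given (13), choose small $a_0,\sigma_0$ with $C_2(a_0+\sigma_0)\le1/2$. For $\sigma\le\sigma_0$, the value $a(\sigma)$ cannot lie in $(2C_2\varepsilon,a_0]$. If $\varepsilon_0$ is small, continuity gives $a(\sigma_0)\le2C_2\varepsilon$, as required.

To prove (13), apply a rigid motion so that the optimal $J$ is the inclusion $\mathbb R^m\subseteq\mathbb R^N$. Put $f(\theta)=\mu(\theta)-\theta$. Then $\|f\|_2\le a$, and $\|f\|_4\le Ca$ by Lemma 4.

*Step 1: approximate convexity.* By (12), the function

$$\Lambda_y(\theta)=\frac{k_\theta(y)}{\varphi(y-\theta)}-1=\frac{k_0(y)}{\varphi(y)}\int e^{\langle x-y,\theta\rangle}M_y(dx)-1$$

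is convex in $\theta$. For almost every $y$ it is finite on a countable dense set, and hence everywhere.

Let $\zeta$ be standard Gaussian in $\mathbb R^N$ and independent of $\theta$. Taylor's formula for $\varphi$ in $L^1$ gives $\mathbb E|e^{\langle\zeta,v\rangle-|v|^2/2}-1-\langle\zeta,v\rangle|\le|v|^2$ for every $v$. Since $\mathbb Ew(\theta)\le2$, (12) implies

$$\mathbb E\big|\Lambda_{\theta+\zeta}(\theta)-\langle\zeta,f(\theta)\rangle\big|\le4\varepsilon+a^2.\tag{14}$$

*Step 2: symmetrization.* Let $\theta'$ be a copy of $\theta$, and let $\xi$ be centered Gaussian in $\mathbb R^N$ with covariance $I-(\sigma^2\Sigma\oplus0)\succeq I/2$, all three independent. Both $\theta'+\xi$ and $\theta'-\xi$ can serve as $\zeta$. With $U=\theta+\theta'$ and $R=\langle\xi,f(\theta)\rangle$, (14) gives

$$\mathbb E|\Lambda_{U\pm\xi}(\theta)\mp R|\le\delta,\qquad\delta=4\varepsilon+a^2+2\sigma a.$$

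Condition on $(U,\xi)$, and denote conditional $L^p$ norms by $[\,\cdot\,]_p$. Then $\theta$ is Gaussian, and $\Lambda_{U\pm\xi}$ are fixed convex functions that approximate $R$ and $-R$. Let $\ell$ be an affine function of $\theta$ minimizing $[R-\ell]_1$. Lemma 5 yields

$$\mathbb E[R-\ell]_1\le\mathbb E[R-\Lambda_{U+\xi}]_1+\mathbb E[\Lambda_{U+\xi}+\Lambda_{U-\xi}]_1\le3\delta.$$

As $\ell(\theta)$ is conditionally normal, $[\ell]_4\le C[\ell]_1\le2C[R]_1$. Two applications of Hölder's inequality give

$$\mathbb E[R-\ell]_2^2\le C\,\mathbb E\big([R-\ell]_1^{2/3}[R]_4^{4/3}\big)\le C\delta^{2/3}(\mathbb ER^4)^{1/3}\le C\delta^{2/3}a^{4/3}.$$

Let $f_U$ be the $L^2$ projection of $f$ onto affine maps under the law of $\theta$ given $U$. The left side above is at least $\mathbb E\langle\xi,f-f_U\rangle^2\ge\frac12\mathbb E|f-f_U|^2$.

Now $\theta$ is the sum of the independent, identically distributed vectors $U/2$ and $\theta-U/2$. The Hermite component of $f$ of degree $k$ splits into orthogonal parts of degree $j$ in the second vector. These parts carry the fractions $\binom kj2^{-k}$ of its squared norm. For $k\ge2$, the fractions with $j\ge2$ sum to at least $1/4$. So if $A(\theta)=A_0+B\theta$ is the unconditional $L^2$ projection of $\mu$ onto affine maps, then

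$$b:=\|\mu-A\|_2\le C\delta^{1/3}a^{2/3}.\tag{15}$$

*Step 3: the linear part.* Since $B=\mathbb E\nabla\mu(\theta)$, its singular values $s_i$ are at most $L$. After a rotation of $\theta$, the experiment $\{\gamma_{A(\theta)}\}$ is equivalent to $\{\gamma_{(s_i\theta_i)_i}\}$. By (3) and (5), there are kernels in both directions between the latter and $\{\gamma_\theta\}$, with errors at most $\varepsilon w(\theta)+|\mu(\theta)-A(\theta)|$.

Write $\theta=\theta^*+\sigma G/\sqrt2$, with $G$ standard Gaussian and independent of $\theta^*$. Fix a value of $\theta^*$ for which the conditional mean of this error bound is at most $2\varepsilon+b$. After centering and scaling, the two observations are the vectors $X^\alpha,X^\beta$ of Lemma 6, with

$$\alpha_i=\frac{\sigma}{\sqrt{2+\sigma^2}},\qquad\beta_i=\frac{\sigma s_i}{\sqrt{2+\sigma^2s_i^2}}.$$

Apply that lemma in both directions. Since $\varepsilon+b\le a$ is small, we get

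$$\sigma\Big(\sum_i(s_i-1)^2\Big)^{1/2}\le C|\beta-\alpha|\le C(\varepsilon+b).$$

Replacing every $s_i$ by $1$ thus turns $A$ into an affine isometry, at an $L^2$ cost of at most $C(\varepsilon+b)$. By (15), $a\le C\varepsilon+C\delta^{1/3}a^{2/3}$. Young's inequality now gives (13). $\square$

### Proof of Proposition 1

Let $(E_i)$ be an orthonormal basis of $\mathcal S^d$, and let subscripts on $F$ denote derivatives in this basis. Put $h_{ij}=\langle F_i,F_j\rangle$ and $e=h-g$. We may assume $c_1\le1$, so that $\operatorname{tr}h\le3d^2$ on $\Theta_r$.

*Step 1: averaging.* Let $\chi(Z)=\min\{1,(C_3\sqrt d-\|Z\|)_+\}$, with $C_3$ so large that $\mathbb E\chi\ge1/2$. This function is $1$-Lipschitz. Put $\tau=r/(2C_3\sqrt d)$. Let $u$ be smooth and vector-valued, with $|u|\le\delta$ within operator distance $r/2$ of $S$. Gaussian integration by parts and Bessel's inequality give

$$\tau\,\big|\mathbb E[\chi\,\nabla u(S+\tau Z)]\big|=\big|\mathbb E[\chi\,u\otimes Z]-\mathbb E[u\otimes\nabla\chi]\big|\le2\delta.$$

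Let $X_1,X_2$ be independent, each with the law of $\tau Z$ reweighted by $\chi(Z)/\mathbb E\chi$. A bar will denote expectation at the point $I+X_1+X_2\in\Theta_r$. Applying the last inequality once, and then twice, gives

$$|\overline{\nabla e}|\le Cc_1d^{3/2},\qquad|\overline{\nabla^2e}|\le Cc_1d^2.\tag{16}$$

*Step 2: first derivatives of the metric.* The tensor $T_{ijk}=\operatorname{tr}(E_iE_jE_k)$ is symmetric. The identity $\sum_iE_iAE_i=\frac12(A^\top+\operatorname{tr}(A)I)$ gives

$$|T|^2=\tfrac12\sum_{i,j}\operatorname{tr}(E_i^2E_j^2+E_iE_jE_iE_j)=\frac{d(d^2+3d+4)}8\in[d^3/8,\,d^3].$$

For $S\in\Theta_r$, the operator $P:X\mapsto S^{-1/2}XS^{-1/2}$ satisfies $P\succeq\frac45\mathrm{Id}$, and $\nabla g=-2P^{\otimes3}T$. Hence $\langle T,\nabla g\rangle\le-|T|^2$. By (16), $\overline{\langle T,\nabla h\rangle}\le-d^3/16$ if $c_1$ is small.

Let $M=\sum_{i,k}F_{ik}E_iE_k$, a symmetric $d\times d$ matrix with entries in $\mathbb R^N$. Then

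$$|\langle T,\nabla h\rangle|=2\Big|\sum_j\langle F_j,\operatorname{tr}(E_jM)\rangle\Big|\le2\sqrt{\operatorname{tr}h}\,|M|.$$

Consequently,

$$\overline{|M|^2}\ge cd^4,\tag{17}$$

with $c$ independent of $c_1$.

*Step 3: second derivatives of the metric.* Differentiating $h$ twice gives the identity underlying the Gauss equation:

$$\langle F_{ij},F_{kl}\rangle-\langle F_{ik},F_{jl}\rangle=\tfrac12\big(\partial_{ik}h_{jl}+\partial_{jl}h_{ik}-\partial_{ij}h_{kl}-\partial_{kl}h_{ij}\big).\tag{18}$$

Since $g$ is the Hessian of $-\log\det$, the right side vanishes when $h$ is replaced by $g$. We may therefore replace $h$ by $e$.

Contract (18) with $Q_{ijkl}=\operatorname{tr}(E_iE_jE_kE_l)$; such contractions are in the spirit of Matsushima's formula [15]. On the space of all $d\times d$ matrices, the form $\operatorname{tr}(ABCD)$ has $d^4$ coefficients equal to $1$ and all others zero. Thus $|Q|\le d^2$.

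The first term of (18) contracts to $|M|^2$. For the second, put $B_{pqst}=\sum_{i,k}F_{ik}(E_i)_{pq}(E_k)_{st}$. Then

$$\sum_{i,j,k,l}Q_{ijkl}\langle F_{ik},F_{jl}\rangle=\sum_{p,q,s,t}\langle B_{pqst},B_{qstp}\rangle\le|B|^2=|\nabla^2F|^2.$$

Averaging and using (16), we obtain $\overline{|M|^2}\le\overline{|\nabla^2F|^2}+Cc_1d^4$. For small $c_1$, the claim follows from (17). $\square$

### Proof of Corollary 1

A one-to-one Borel map has a Borel left inverse. The map $\Omega^{-1/2}h$ and its left inverse are kernels between the Wishart experiment and $\mathcal G(\Omega^{-1/2}\mu)$. Their errors are at most the supremum in the statement, so Theorem 1 applies. $\square$

### Proof of Theorem 3

Estimate (7) follows from (6), (8) and the upper bound in Theorem 1. To prove (6), we may assume that $\omega$ is small. We apply Lemma 3 with $J_{S_0}(\theta)=\kappa\log S_0+\theta$.

Let $S\in\Theta_r$ and $H=H(S_0,S)$, with $\|H\|\le1/2$. The eigenvalues $s_i$ of $S_0$ lie in $[1/3,3]$ and satisfy $|\log s_i|\le2r+2\|H\|$. In an eigenbasis of $S_0$, the derivative of $\log$ at $S_0$ in the direction $S-S_0$ has entries $H_{ij}\,t_{ij}/\sinh t_{ij}$, where $t_{ij}=\frac12\log(s_i/s_j)$.

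The formula $\log S=\int_0^\infty\{(1+t)^{-1}I-(S+tI)^{-1}\}\,dt$ bounds the Taylor remainder by $C\|H\||H|$. Since $0\le1-t/\sinh t\le t^2$,

$$|\log S-\log S_0-H|\le C(r^2+\|H\|)\,|H|.$$

In $\mathcal G(\kappa\log/\sqrt2)$, use the estimator $\hat S=\exp(\log S+2Z/\sqrt\nu)$, where $Z$ is the noise. In $\mathcal W_{\nu/2}(\Theta_r)$, use $\hat S=2W/\nu$. By Lemma 1(a), the latter can be coupled to equal $S^{1/2}(I+2Z/\sqrt\nu)S^{1/2}$ outside an event of probability $C\omega$.

In both cases, on $\{\|Z\|\le c\sqrt\nu\}$, the matrix $H=H(\hat S,S)$ satisfies $\|H\|\le C\|Z\|/\sqrt\nu$ and $|H|\le C|Z|/\sqrt\nu$. The complementary event has probability at most $Cd/\nu$. Hence Lemma 3 applies with $\beta=C(\omega+dr^2)$. $\square$

## Appendix A. Technical computations

Part (a) of the first lemma is a uniform version of [18, Theorem 6]. It is proved for integer $\nu$ in [16], and we include a short proof for real $\nu$.

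**Lemma 1.** *Let $\nu\ge d$ and $W\sim\mathrm{Wishart}_d(\nu,S)$.*

*(a) The law of $W$ is within $C\omega$ of the law of (1) in total variation.*

*(b) For $S_0\in\mathcal S^d_{++}$ and $H=H(S_0,S)$, the law of $(S_0^{-1/2}WS_0^{-1/2}-\nu I)/\sqrt{2\nu}$ is within $C(\omega+\sqrt d\,|H|)$ of $\gamma_{\kappa H}$.*

*Proof.* We may assume $\nu\ge2d$. Put $a=\nu/2$ and $a_i=a-(i-1)/2$. For $S=I$ we have $\mathbb E\log\det(W/2)=\sum_i(\Gamma'/\Gamma)(a_i)$. The Kullback–Leibler divergence of the Wishart law from the SMN law does not depend on $S$, and it equals

$$\sum_{i=1}^d\Big\{\Big(a-\frac{d+1}2\Big)\frac{\Gamma'}{\Gamma}(a_i)-a-\log\Gamma(a_i)+\frac12\log2\pi\Big\}+\frac m2(1+\log a).$$

By Stirling's expansions, the $i$th summand is $-\frac{d+1-i}2\log a_i-\frac i2+O(d/\nu)$. The divergence is therefore

$$\sum_i\frac{d+1-i}2\log\frac a{a_i}+O(d^2/\nu)\le C\omega^2.$$

Pinsker's inequality gives (a).

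For (b), we may assume $|H|\le1/2$. Under (1), the transformed matrix is Gaussian with mean $\kappa H$. Its covariance eigenvalues are $(1+h_i)(1+h_j)$, $i\le j$, where the $h_i$ are the eigenvalues of $H$. Its divergence from $\gamma_{\kappa H}$ is thus at most $Cd|H|^2$. $\square$

The next lemma covers bounded dimensions; compare [14].

**Lemma 2.** *Under the assumptions of Theorem 1, $D_\nu(\Theta)\ge c/\sqrt\nu$.*

*Proof.* Put $a=\nu/2$ and $u=1/(5\sqrt a)$. Restrict to the two matrices $\operatorname{diag}((1\pm u)^{-1},1,\dots,1)$. The sufficient statistic $W_{11}/2$ has gamma densities $p_\pm$, with shape $a$ and rates $1\pm u$. The smallest weighted sum of testing errors is

$$b_a(t)=\int\min\{e^tp_+,e^{-t}p_-\}=(1-u^2)^{a/2}\,\mathbb Ee^{-|U-t|},$$

where $U=uG-a\operatorname{artanh}u$ and $G\sim\mathrm{Gamma}(a,1)$. For a two-point Gaussian shift, the corresponding function of $t$ is even. Hence

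$$D_\nu(\Theta)\ge\sup_t\frac{|b_a(t)-b_a(-t)|}{4\cosh t}.$$

Convolution with $e^{-|\cdot|}$ is injective, and $U$ is not symmetric. So the supremum is positive. It is also lower semicontinuous in $a$, which settles bounded $a$.

As $a\to\infty$, the Edgeworth expansion of the gamma density shows that $5U$ has density $\varphi(x)\{1+a^{-1/2}q(x)\}+o(a^{-1/2})$ in $L^1$, with $q(x)=x^3/3-76x/75$. Thus

$$\sqrt a\,\{b_a(t)-b_a(-t)\}\to2e^{-1/50}\int e^{-|x/5-t|}q(x)\varphi(x)\,dx.$$

By the same injectivity, the limit is nonzero for some $t$. $\square$

The following is the sample-splitting argument of Nussbaum [17].

**Lemma 3.** *Let $\nu\ge2d$ and $\mu:\Theta\to\mathcal H$. Let $J_{S_0}:\mathcal S^d\to\mathcal H$ be affine isometries depending measurably on $S_0\in\mathcal S^d_{++}$. With $H=H(S_0,S)$, put*

$$e(S_0,S)=\min\{1,\ \sqrt d\,|H|+|\mu(S)-J_{S_0}(\kappa H)|\}.$$

*If each of $\mathcal W'=\mathcal W_{\nu/2}(\Theta)$ and $\mathcal G'=\mathcal G(\mu/\sqrt2)$ admits an estimator with $\sup_S\mathbb E\,e(\hat S,S)\le\beta$, then $\Delta(\mathcal W_\nu(\Theta),\mathcal G(\mu))\le C(\omega+\beta)$.*

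*Proof.* For fixed $S_0$, Lemma 1(b) and the isometry $\theta\mapsto J_{S_0}(\sqrt2\theta)/\sqrt2$ give kernels in both directions between $\mathcal W'$ and $\mathcal G'$. Their errors are at most $C(\omega+e(S_0,S))$.

In a product of two experiments, keep one factor, compute $S_0=\hat S$ from it, and apply these kernels to the other factor. This bounds both $\Delta(\mathcal W'\otimes\mathcal W',\mathcal W'\otimes\mathcal G')$ and $\Delta(\mathcal W'\otimes\mathcal G',\mathcal G'\otimes\mathcal G')$ by $C(\omega+\beta)$. By sufficiency of sums, the first and last products are equivalent to $\mathcal W_\nu(\Theta)$ and $\mathcal G(\mu)$. $\square$

The last three lemmas are used in the proof of Theorem 2.

**Lemma 4.** *Let $\mu$ be $L$-Lipschitz and satisfy (5). Let $\theta$ be a nondegenerate centered Gaussian vector with covariance at most $I$. For every affine map $A$, the difference $f=\mu-A$ satisfies $\|f(\theta)\|_4\le C(\|f(\theta)\|_1+\varepsilon)$, with $C$ depending only on $L$.*

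*Proof.* We first show that $\mu$ is nearly affine on lines. Let $|\theta_0-\theta_1|\le2$ and $\theta_t=(1-t)\theta_0+t\theta_1$, with $0<t<1$. Put $\eta=\varepsilon w(\theta_t)$, $a_j=\mu(\theta_j)-\mu(\theta_t)$ and $b=(1-t)a_0+ta_1$. We claim that

$$|b|\le C\eta.\tag{19}$$

Since $|a_j|\le2L$, we may assume that $\eta$ is small. Comparing total variation distances by means of (3) and (5) gives $|a_j|=|\theta_j-\theta_t|+O(\eta)$.

Let $v=t(1-t)|\theta_0-\theta_1|^2/2$ and $q_\theta=\varphi(\cdot-\mu(\theta))$. Hölder's inequality in (12) and a direct computation give, at $y=\mu(\theta_t)+\zeta$,

$$k_{\theta_t}\le e^vk_{\theta_0}^{1-t}k_{\theta_1}^t,\qquad q_{\theta_t}=e^{v-\langle\zeta,b\rangle+O(\eta)}q_{\theta_0}^{1-t}q_{\theta_1}^t.$$

For $j\in\{0,t,1\}$, the set $\{|k_{\theta_j}/q_{\theta_j}-1|>R\eta\}$ has $q_{\theta_j}$-measure at most $C/R$. By the Cauchy–Schwarz inequality, its $q_{\theta_t}$-measure is at most $C/\sqrt R$. Taking $R$ to be a large constant, we find that $-\langle\zeta,b\rangle\le C\eta$ with probability at least $0.9$ for standard Gaussian $\zeta$. This proves (19).

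Sum the second differences bounded in (19), and interpolate between integers. For every $\bar\theta$ and unit vector $u$, this gives an affine map $\ell$ with

$$|f(\bar\theta+tu)-\ell(t)|\le C\varepsilon w(\bar\theta)(1+|t|)^4,\qquad t\in\mathbb R.\tag{20}$$

We now use the localization lemma [13, Lemma 2.5]. It states that if two lower semicontinuous integrable functions on $\mathbb R^m$ have positive integrals, then both have positive integrals on some segment, with respect to the $(m-1)$th power of a nonnegative affine weight.

Let $s>\mathbb E(|f|+\varepsilon w)$, and suppose that $\|f\|_4>Rs$ for some $R>1$. Apply the lemma to $|f|^4-R^4s^4$ and $s-|f|-\varepsilon w$, each multiplied by the density of $\theta$. Both inequalities then hold under a probability measure $\pi$ on a segment, which cannot be a single point.

Parametrize the segment as $\bar\theta+tu$, where $\bar\theta$ is the mean of $\pi$. The density of $t$ is $e^{-t^2/2}$ times a log-concave function. Hence $t$ has variance at most $1$, and $\|t\|_{16}\le C\|t\|_1$. In particular, $\|\ell\|_4\le C\|\ell\|_1$ under $\pi$ for every vector-valued affine $\ell$.

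Jensen's inequality gives $\varepsilon w(\bar\theta)<s$, so (20) gives $\|f-\ell\|_4\le Cs$ under $\pi$. Thus $\|f\|_4\le Cs$ under $\pi$, and $R\le C$. Since $\mathbb Ew\le2$, the lemma follows. $\square$

The $L^2$ analogue of the next lemma follows from a correlation inequality of Hu [10]. Total variation requires an $L^1$ version.

**Lemma 5.** *Let $\gamma$ be a nondegenerate Gaussian measure on $\mathbb R^m$, and let $f_1,f_2$ be finite, convex and $\gamma$-integrable. Then $\min_{\ell\ \mathrm{affine}}\|f_1-\ell\|_1\le\|f_1+f_2\|_1$.*

*Proof.* Adding $\delta|x|^2$ and letting $\delta\downarrow0$, we may assume that $f_1$ is strictly convex. For a minimizer $\ell$, the set $\{f_1=\ell\}$ is then null. The first-order condition says that $s=\operatorname{sign}(f_1-\ell)$ is orthogonal to all affine functions. Hence the convex set $E=\{f_1\le\ell\}$ has measure $1/2$, and $\gamma(\cdot\mid E)$ has the same mean as $\gamma$.

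Hargé's inequality [8, Theorem 1.1] states that if a probability measure $\pi$ has a log-concave density with respect to $\gamma$, and the same mean, then $\int f\,d\pi\le\int f\,d\gamma$ for convex $f$. Applied to $\gamma(\cdot\mid E)$, it gives $\int sf_2\,d\gamma\ge0$. Therefore

$$\|f_1-\ell\|_1=\int sf_1\,d\gamma\le\int s(f_1+f_2)\,d\gamma\le\|f_1+f_2\|_1.\qquad\square$$

The final lemma uses a sign-guessing problem, in the spirit of [3].

**Lemma 6.** *Let $G,G'$ be independent standard Gaussian vectors in $\mathbb R^m$, and put $X_i^\alpha=\alpha_iG_i+(1-\alpha_i^2)^{1/2}G_i'$. There is a universal $c_0>0$ such that, if $\alpha,\beta\in[0,c_0]^m$ and $Y$ is obtained from $X^\alpha$ by a Markov kernel, then*

$$\mathrm{TV}\big(\mathcal L(G,Y),\mathcal L(G,X^\beta)\big)\ge c\min\{1,|(\beta-\alpha)_+|\}.$$

*Proof.* Let $t=|(\beta-\alpha)_+|>0$ and $\lambda=(\beta-\alpha)_+/t$. Put $T(G,Y)=\sum\lambda_iG_i\operatorname{sign}Y_i$, with signs in $\{\pm1\}$. Given $(X^\alpha,Y)$, this variable is normal, with variance $v_\alpha^2=\sum\lambda_i^2(1-\alpha_i^2)$ and mean at most $\sum\lambda_i\alpha_i|X_i^\alpha|$.

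For standard Gaussian $X$, set $u=\mathbb E\sum\lambda_i\alpha_i|X_i|$, $B=\sum\lambda_i\alpha_i|X_i|-u$ and $V=\sum\lambda_i^2|X_i|$. Then

$$\mathbb P(T(G,Y)>u)\le\mathbb E\Phi(B/v_\alpha),\qquad\mathbb P(T(G,X^\beta)>u)=\mathbb E\Phi((B+tV)/v_\beta).$$

Since $0\le v_\alpha^2-v_\beta^2\le2c_0\min\{1,t\}$, replacing $v_\beta$ by $v_\alpha$ costs at most $Cc_0\min\{1,t\}$.

We have $\mathbb EB^2\le c_0^2$, and the Paley–Zygmund inequality gives $\mathbb P(V\ge1/4)\ge1/4$. For $c_0\le1/4$, the event $\{|B|\le1,\ V\ge1/4\}$ therefore has probability at least $1/8$. It follows that

$$\mathbb E\big[\Phi((B+tV)/v_\alpha)-\Phi(B/v_\alpha)\big]\ge c\min\{1,t\},$$

with $c$ independent of $c_0$. Taking $c_0$ small completes the proof. $\square$

## Appendix B. Acronyms

SMN: symmetric matrix-variate normal. TV: total variation, $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.
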